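# Ball Covariance Characterizes Independence Between a Fully Supported Object in a Separable Strictly Convex Banach Space and Any Finite-Dimensional Random Vector

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball Covariance was designed for random objects in Banach spaces. In infinite dimensions, however, the published theorems that deduce independence from its vanishing place density conditions on the nondiscrete part of the joint law. We show that, when one object is finite-dimensional, a condition on the support of the other is enough. That support may be the whole of a separable strictly convex Banach space, or any closed convex subset of a separable Hilbert space or of $L^p[0,1]$, $1<p\le2$. The joint law is otherwise arbitrary. For two separable Hilbert spaces, we also remove the continuity assumption from the original theorem: the equivalence holds for every mixture of a discrete law and a law that is absolutely continuous with respect to a nondegenerate Gaussian measure. A key step for the first result is to prove that Hoeffding's dependence measure characterizes independence whenever the conditional law of one variable given the other has no atoms.

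**KEYWORDS:** Ball Covariance; Banach space; Functional data; Hoeffding's dependence measure; Strict convexity.

## 1. Introduction

Many studies ask whether a curve, an image or another infinite-dimensional observation is related to a few numerical covariates. The analyst often knows which curves can occur, but not how they are coupled with the covariates. A covariate may even be a noiseless and discontinuous function of the curve. A guarantee for a dependence measure is therefore most useful when it leaves the coupling unrestricted.

Distance covariance (Székely, Rizzo, and Bakirov 2007) has such a guarantee, under finite first moments, in spaces of strong negative type (Lyons 2013). To reach other spaces, Pan et al. (2020) introduced Ball Covariance. Their Theorem 2.1.1 states that zero Ball Covariance implies independence in two cases:

- (a) both spaces are finite-dimensional, and the joint support is the product of the marginal supports;
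- (b) the joint law is a mixture of a discrete law and a law with a continuous density with respect to a Gaussian measure.

Wang et al. (2024; Theorem 2 of the preprint) treat directionally limited metrics, for mixtures of discrete laws and laws whose distance vectors have continuous densities. Their Corollary 2 passes to certain infinite-dimensional spaces by approximation and keeps this requirement on the law.

Some hypothesis is unavoidable. Davies (1971) constructed two distinct laws on a compact metric space that agree on all balls. Embedding that space in $C[0,1]$ and choosing between the two laws by a coin toss gives a dependent pair with zero Ball Covariance. Recent work studies when balls determine measures (van Delft 2026), or uses a different statistic (Tan, Li, and Xue 2026).

Ball Covariance faces two further difficulties. It uses only centers in the joint support, which may be very thin. It is also an average of Hoeffding's (1948) dependence measure, which can vanish for dependent variables with continuous marginals (Yanagimoto 1970; Even-Zohar 2020).

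We overcome both difficulties when one object is finite-dimensional and the other has, for example, full support in a separable strictly convex Banach space. No assumption is made on the joint support, on densities, on moments, or on the law of the finite-dimensional object. We also give two results that allow both objects to be infinite-dimensional. The first removes continuity from (b) for Hilbert spaces and a nondegenerate Gaussian reference measure. The second allows singular joint laws. It requires one object to be Hilbert-valued and to charge no hyperplane, and its conditional laws to be limits of local averages.

Section 2 states these results. Section 3 derives consistency of the permutation test, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Ball Covariance and Independence

### 2.1. Ball Covariance and Hoeffding's Measure

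Throughout, $\mathscr X$ and $\mathscr Y$ are nonzero separable real Banach spaces with distances $\rho$ and $\zeta$. The pair $(X,Y)$ has law $\theta$ and marginals $\mu$ and $\nu$, with supports $S_\theta$, $S_\mu$ and $S_\nu$. We write $\mu_y$ for the conditional law of $X$ given $Y=y$, and put $\sigma=\theta-\mu\otimes\nu$. Closed balls are denoted by $\bar B$. For $z=(x,y)$ and $z'=(x',y')$, let
$$R(z,z')=\bar B(x,\rho(x,x'))\times\bar B(y,\zeta(y,y')).$$

**Definition 2.1.1** (Pan et al. 2020). For positive Borel weights $\omega_1,\omega_2$,
$$\mathbf{BCov}^2_\omega(X,Y)=\iint\sigma(R(z,z'))^2\,\omega_1(x,x')\,\omega_2(y,y')\,\theta(dz)\,\theta(dz').$$

For real variables $U,V$ with joint distribution function $F$ and marginal distribution functions $F_1,F_2$, Hoeffding's measure is
$$D(U,V)=E\big[\{F(U,V)-F_1(U)F_2(V)\}^2\big].$$
By Fubini's theorem, $\mathbf{BCov}_\omega(X,Y)=0$ if and only if $\theta(Z_0)=1$, where
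$$Z_0=\{(x,y):D(\rho(x,X),\zeta(y,Y))=0\}.\tag{1}$$

For a pair with a joint density, $D=0$ implies independence (Hoeffding 1948; Yanagimoto 1970). Related coefficients characterize independence for all bivariate laws (Grünewald and Huang 2026), but (1) requires us to work with $D$ itself. Our first theorem replaces the joint density by a much weaker condition.

**Theorem 2.1.1 (Vanishing of Hoeffding's measure).** Suppose that the conditional law of $U$ given $V$ almost surely has no atoms. Then $D(U,V)=0$ if and only if $U$ and $V$ are independent.

The law of $V$ is arbitrary, and the joint law may be singular.

### 2.2. One Finite-Dimensional Object

A norm is *strictly convex* if its unit sphere contains no line segment. Hilbert spaces and the spaces $L^p$ and $\ell^p$, $1<p<\infty$, have this property. By a hyperplane we mean a closed affine hyperplane.

**Theorem 2.2.1 (Independence-zero equivalence property).** Let $\mathscr Y$ be finite-dimensional, with any norm. Assume one of the following.

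1. $\mathscr X$ is strictly convex, and $S_\mu$ is $\mathscr X$ or a closed affine subspace of $\mathscr X$.
2. $\mathscr X$ is a Hilbert space or $L^p[0,1]$ with $1<p\le2$, and $S_\mu$ is convex or is the closure of an open set.
3. $\mathscr X$ is a Hilbert space, and $\mu$ gives zero mass to every hyperplane.

Then $\mathbf{BCov}_\omega(X,Y)=0$ if and only if $X$ and $Y$ are independent.

We deduce this from an exact description of the laws with zero Ball Covariance. The *bisector* of two distinct points $w,w'$ is the set $\{x:\rho(x,w)=\rho(x,w')\}$.

**Definition 2.2.1.** A closed set $S\subset\mathscr X$ is *resolving* if it is the support of some probability measure $m$ that gives zero mass to the bisector of any two distinct points of $S$.

The measure $m$ is auxiliary and may be singular to $\mu$.

**Proposition 2.2.1.** In a strictly convex space, nonempty closed convex sets and closures of nonempty open sets are resolving.

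**Theorem 2.2.2 (Laws with zero Ball Covariance).** Let $\mathscr Y$ be finite-dimensional and let $S_\mu$ be resolving. Then $\mathbf{BCov}_\omega(X,Y)=0$ if and only if, for each $x\in S_\mu$, the vector $Y$ is independent of $\rho(x,X)$.

For resolving supports, the obstruction found by Davies is therefore the only one.

**Corollary 2.2.1 (Necessary and sufficient condition).** Let $\mathscr Y$ be finite-dimensional and let $S_\mu$ be resolving. The following are equivalent.

1. Every law on $\mathscr X\times\mathscr Y$ with first marginal $\mu$ and zero Ball Covariance is a product law.
2. If a bounded Borel function $\varphi$ satisfies $\int_B\varphi\,d\mu=0$ for all closed balls $B$ centered in $S_\mu$, then $\varphi=0$ $\mu$-almost everywhere.

**Remark 2.2.1.** The proof of Theorem 2.2.2 uses the resolving property only to find a dense set of $x\in S_\mu$ for which $\rho(x,X)$ has no conditional atoms given $Y$, after the atoms of $\mu$ have been removed. Every $x$ qualifies if $\theta\ll\mu\otimes\nu$ and $\mu$ gives zero mass to all spheres. For such laws with $S_\mu=\mathscr X$, and finite-dimensional $\mathscr Y$, the equivalence holds without strict convexity.

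### 2.3. Two Infinite-Dimensional Objects

A Gaussian measure is called *nondegenerate* if it has full support.

**Theorem 2.3.1 (Measurable densities).** Let $\mathscr X$ and $\mathscr Y$ be Hilbert spaces. Suppose that $\theta=\theta_d+\theta_a$, where $\theta_d$ is discrete and $\theta_a$ is absolutely continuous with respect to a nondegenerate Gaussian measure $\gamma$ on $\mathscr X\times\mathscr Y$. Either part may be zero. Then $\mathbf{BCov}_\omega(X,Y)=0$ if and only if $X$ and $Y$ are independent.

Here $\gamma$ need not be a product measure. Passing from continuous to measurable densities is not a routine differentiation argument, because the Lebesgue density theorem can fail for Gaussian measures (Preiss 1981).

For singular joint laws we use the following condition.

**(L)** For $\nu$-almost every $y$, the conditional law of $X$ given $Y\in\bar B(y,s)$ converges weakly to $\mu_y$ as $s\downarrow0$.

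**Theorem 2.3.2.** Let $\mathscr X$ be a Hilbert space, let $\mu$ give zero mass to every hyperplane, and let $\mathscr Y$ be any separable Banach space. Under (L), $\mathbf{BCov}_\omega(X,Y)=0$ if and only if $X$ and $Y$ are independent.

**Remark 2.3.1.** Condition (L) holds if $y\mapsto\mu_y$ has a weakly continuous version. It holds for *every* coupling if the $\nu$-averages over shrinking balls of each bounded Borel function converge to that function almost everywhere. To see this, apply that property to $y\mapsto\int f\,d\mu_y$, with $f$ in a countable convergence-determining class.

This covers all laws $\nu$ in finite dimensions. By Tišer (1988), it also covers centered Gaussian laws on a Hilbert space whose covariance eigenvalues satisfy $c_{i+1}\le c_i/i^\alpha$ for some $\alpha>5/2$.

## 3. Test of Independence

Let $\mathbf{BCov}_n$ be the Ball Covariance, with unit weights, of the empirical law of $n$ independent copies of $(X,Y)$. Let $p_n$ be the fraction of the $n!$ permutations of the $Y$ observations for which this statistic is at least its observed value. Rejecting when $p_n\le\alpha$ gives a test of level $\alpha$.

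**Theorem 3.1 (Consistency).** Assume the hypotheses of Theorem 2.2.1, 2.3.1 or 2.3.2. If $X$ and $Y$ are dependent, then $p_n\to0$ almost surely.

## 4. Examples

In Examples 4.1–4.3, $Y$ is any finite-dimensional random vector, and Theorem 2.2.1 applies.

- **Example 4.1.** $X$ is any Gaussian element of $L^p[0,1]$, $1<p<\infty$. Its support is a closed affine subspace. For instance, $X$ may be a Brownian path and $Y$ the time of its maximum, or any other Borel functional of the path.
- **Example 4.2.** $X=X_0+\varepsilon$ in a strictly convex space. The signal $X_0$ is arbitrary, and the noise $\varepsilon$ is independent of $X_0$ and has full support.
- **Example 4.3.** $X$ is a random quantile function in $L^2[0,1]$ with convex support, such as the cone of all nondecreasing functions. This describes random distributions on the line under the quadratic Wasserstein distance.
- **Example 4.4.** $(X,Y)$ is a nondegenerate Gaussian pair of Hilbert-valued curves, conditioned to lie in any Borel set of positive probability. The density is a multiple of an indicator, and Theorem 2.3.1 applies.
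- **Example 4.5.** $X=G(Y,\varepsilon)$ is Hilbert-valued, where $Y$ is a random curve, $\varepsilon$ is independent of $Y$, and $G$ is Borel and continuous in its first argument. The noise may be absent. Theorem 2.3.2 applies if $\mu$ gives zero mass to every hyperplane.

## 5. Conclusion

When one object is finite-dimensional, the independence-zero equivalence follows from a condition on one marginal support, such as full support in a strictly convex space. For two Hilbert spaces and a nondegenerate Gaussian reference measure, the continuity assumption of Pan et al. (2020) is unnecessary.

Our hypotheses do not contain every case of their conditions (a) and (b). We have not determined whether strict convexity can be dropped from part 1 of Theorem 2.2.1, whether (L) can be dropped from Theorem 2.3.2, or whether Theorem 2.3.1 extends to all Banach spaces.

## Appendix: Technical Details

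### A.1. Standard Facts

**(F1)** Let $\lambda,\kappa$ be finite Borel measures on a finite-dimensional normed space. For $\lambda$-almost every $y$, the ratio $\kappa(\bar B(y,s))/\lambda(\bar B(y,s))$ tends, as $s\downarrow0$, to the density of the part of $\kappa$ that is absolutely continuous with respect to $\lambda$ (Federer 1969, Sections 2.8–2.9).

Consequently, two probability measures $\lambda,\kappa$ coincide if $\lambda$-almost every point is the center of closed balls of arbitrarily small radius, zero allowed, to which they give the same positive mass. Indeed, the density is then one, so $\kappa\ge\lambda$. Small balls are used in a similar way by Pan et al. (2018) and Wang et al. (2024).

**(F2)** Two finite Borel measures on a separable Banach space that agree on all closed balls are equal (Preiss and Tišer 1991).

**(F3)** For finite signed measures on a separable Hilbert space, put
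$$[\tau,\tau']=\iint e^{-\|x-x'\|^2/2}\,\tau(dx)\,\tau'(dx').$$
Then $[\tau,\tau]>0$ unless $\tau=0$; see Ziegel, Ginsbourger, and Dümbgen (2022). Indeed, $\tilde\tau=e^{-\|x\|^2/2}\tau$ has all exponential moments, and
$$[\tau,\tau]=\sum_{k\ge0}\frac1{k!}\Big\|\int x^{\otimes k}\,d\tilde\tau\Big\|^2.$$
If this sum vanishes, so does the Fourier transform of $\tilde\tau$.

The same conclusion holds on $L^p[0,1]$, $1<p\le2$, for the kernel $e^{-\|x-x'\|^p/2}$. The reason is that the metric $\|x-x'\|^{p/2}$ embeds isometrically in a Hilbert space (Schoenberg 1938).

**(F4)** Let $\gamma$ be a nondegenerate Gaussian measure with Cameron–Martin space $H_\gamma$. We use the following properties (Bogachev 1998, Chapters 2–3).

- $H_\gamma$ is dense, and translation by an element of $H_\gamma$ preserves null sets.
- For linearly independent $e_1,\dots,e_k\in H_\gamma$, the measure $\gamma$ is the law of $W+\sum_i\xi_ie_i$, where $(\xi_i)$ has a Lebesgue density and is independent of $W$.
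- If $\gamma(A+e)=\gamma(A)$ for all $e\in H_\gamma$, then $\gamma(A)\in\{0,1\}$.

Independence clearly makes both $D$ and Ball Covariance vanish, so we prove only the converse implications.

### A.2. Proof of Theorem 2.1.1

Assume that $D(U,V)=0$. The function $F_1$ is continuous and is injective on a set of full probability. Replacing $U$ by $F_1(U)$, we may assume that $U$ is uniform on $[0,1]$.

Let $H(u,v)=P(U\le u\mid V=v)$, chosen continuous in $u$, and let $q$ be the quantile function of $V$. We may take $V=q(T)$, where $T$ is uniform and $U$ has conditional distribution function $H(\cdot,q(T))$ given $T$. Put
$$h(u,t)=H(u,q(t))-u,\qquad \Delta(u,t)=\int_0^th(u,t')\,dt'=P(U\le u,T\le t)-ut.$$
Then $F(u,v)-uF_2(v)=\Delta(u,F_2(v))$, and $\Delta$ is 1-Lipschitz in $u$.

*Step 1: the nonatomic part of $V$.* Let $A$ be the set of $t$ for which $q(t)$ is not an atom of $V$. On $A$ we have $F_2(q(t))=t$. Hence $\Delta(U,T)=0$ almost surely on $\{T\in A\}$.

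For $k\ge1$, define
$$E_k=\big\{(u,t):\ \Delta(u,t)=0,\ \ |\Delta(u,t')|\ge|t'-t|/k\text{ whenever }|t'-t|<1/k\big\}.$$
If $(u,t),(u',t')\in E_k$ and $|t-t'|<1/k$, then
$$|t-t'|\le k|\Delta(u,t')-\Delta(u',t')|\le k|u-u'|.$$
Thus $E_k$ is covered by finitely many graphs $t=g(u)$ of Lipschitz functions on $[0,1]$. Such a function takes almost every value only finitely often, by Banach's formula $\int\#g^{-1}(t)\,dt=\int|g'|\,du$. Since $T$ is uniform and $U$ has no conditional atoms given $T$, we obtain $P((U,T)\in E_k)=0$.

The map $t\mapsto h(\cdot,t)$ is bounded and Borel with values in $C[0,1]$. By Lebesgue's differentiation theorem for Bochner integrals, for almost every $t$ we have $\partial_t\Delta(u,t)=h(u,t)$ simultaneously for all $u$. For such $t$, any point with $\Delta(u,t)=0$ and $h(u,t)\ne0$ lies in some $E_k$. Therefore $h(U,T)=0$ almost surely on $\{T\in A\}$.

For almost every $t\in A$, we thus have $U=H(U,q(t))$ almost surely given $T=t$. The right side is conditionally uniform, because $H(\cdot,q(t))$ is continuous. Hence $h(\cdot,t)=0$ for almost every $t\in A$.

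*Step 2: the atoms of $V$.* Let the atoms be $v_j$, with masses $p_j$, and let $f_j$ be the conditional density of $U$ given $V=v_j$. By Step 1,
$$F(u,v)-uF_2(v)=\int_0^u b(u',v)\,du',\qquad b(u,v)=\sum_{v_j\le v}p_j\{f_j(u)-1\}.$$
For $v=v_k$, the left side vanishes almost everywhere on $\{f_k>0\}$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So, for almost every $u$,
$$f_k(u)>0\ \Longrightarrow\ b(u,v_k)=0\qquad\text{for all }k.$$

Fix such a $u$ and any $v$. Let $J$ be a finite nonempty set of indices with $v_j\le v$ and $f_j(u)>0$, and let $v_k$ be the largest of these atoms. Then
$$\sum_{j\in J}p_jf_j(u)\le\sum_{v_j\le v_k}p_jf_j(u)=\sum_{v_j\le v_k}p_j\le\sum_{v_j\le v}p_j.$$
Taking the supremum over $J$ gives $b(u,v)\le0$, which is also clear if there is no such $J$. Since $\int_0^1b(u,v)\,du=0$, it follows that $b(\cdot,v)=0$ almost everywhere. Hence $F(u,v)=uF_2(v)$ for all $u,v$. ∎

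### A.3. Two Lemmas

The first lemma shows that zero Ball Covariance itself rules out conditional atoms.

**Lemma A.1.** Suppose that $\mu$ has no atoms, (L) holds, and $\mathbf{BCov}_\omega(X,Y)=0$.

1. For $\nu$-almost every $y$, the law $\mu_y$ has no atoms.
2. Let $m$ be a probability measure giving zero mass to the bisector of any two distinct points of $S_\mu$. For $m$-almost every $x$, the conditional law of $\rho(x,X)$ given $Y$ almost surely has no atoms.

*Proof.* Suppose that part 1 fails. Then $\{(x,y):\mu_y\{x\}>0\}$ has positive $\theta$-measure. Choose $(x,y)$ in this set and in $Z_0$, such that $y\in S_\nu$ and (L) holds at $y$. Put $c=\mu_y\{x\}/2$, $U=\rho(x,X)$ and $V=\zeta(y,Y)$.

Since $U>0$ almost surely, there is $r_0>0$ with $F_1(r_0)<c/2$. By (L) and the portmanteau theorem, for each $r>0$ there is $s(r)>0$ such that
$$F(r,s)\ge cF_2(s)\qquad(0\le s\le s(r)).\tag{2}$$
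The case $s=0$ follows by right-continuity. Also, $F_2(s)>0$ for $s>0$.

Let
$$\Gamma=\{(u,v):0<u\le r_0,\ F_2(v)>0,\ F(u,v)=F_1(u)F_2(v)\}.$$
Almost surely on $\{U\le r_0\}$, we have $(U,V)\in\Gamma$. Every point of $\Gamma$ satisfies
$$F(u,v)<\tfrac c2F_2(v).\tag{3}$$

By (2), the event $E=\{U\le r_0,\ V\le s(r_0)\}$ has positive probability. Choose $r>0$ with $P(E\cap\{U\ge r\})>0$. For any nonzero finite measure on the line and any $\delta>0$, the points whose strict upper tail has mass at most $\delta$ form a set of positive mass. Applying this to the law of $U$ on $E\cap\{U\ge r\}$, we find $(u,v)\in\Gamma$ with
$$u\ge r,\qquad v\le s(r_0),\qquad P(E\cap\{U>u\})\le\tfrac c2F_2(s(r)).$$
Because $u\ge r$, (2) and (3) force $v>s(r)$. Therefore
$$F(u,v)\ge F(r_0,v)-P(E\cap\{U>u\})\ge cF_2(v)-\tfrac c2F_2(v),$$
which contradicts (3).

For part 2, let $X',X''$ be conditionally independent with law $\mu_Y$ given $Y$. By part 1, they are almost surely distinct points of $S_\mu$. Fubini's theorem gives $P\{\rho(x,X')=\rho(x,X'')\}=0$ for $m$-almost every $x$, which is the assertion. ∎

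The centers supplied by $m$ may form a $\mu$-null set, about which (1) says nothing directly. The second lemma reaches them by approximation.

**Lemma A.2.** Suppose that the real variable $U$ has no conditional atoms given $Y$. Let $U_n\to U$ almost surely, and let $V_n$ be real Borel functions of $Y$ with $D(U_n,V_n)=0$. Then, for every $u$ and every real sequence $s_n$,
$$P(U\le u,V_n\le s_n)-P(U\le u)P(V_n\le s_n)\to0.$$

*Proof.* Let $G_n$ be the distribution function of $V_n$, and put $T_n=G_n(V_n)$. Then $P(T_n\le t)\le t$ for $t\ge0$. For each $s$, the events $\{V_n\le s\}$ and $\{T_n\le G_n(s)\}$ agree almost surely. By tightness, it suffices to treat a subsequence along which $G_n(s_n)$ converges and $(U,Y,T_n)$ converges in law to a triple, denoted by $(U,Y,T)$. Then $(U_n,T_n)$ converges in law to $(U,T)$.

For bounded continuous $f$ and $\psi$, put $\bar f(Y)=E\{f(U)\mid Y\}$. We have
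$$E\{f(U)\psi(T_n)\}=E\{\bar f(Y)\psi(T_n)\}.$$
Approximating $\bar f$ in $L^1(\nu)$ by bounded continuous functions shows that this identity also holds for $T$. Thus the conditional law of $U$ given $T$ is a mixture of its conditional laws given $Y$, and has no atoms.

Suppose that $u_n\to u$, $t_n\to t$ and $P(T_n\le t_n)=t_n$. We claim that
$$P(T\le t)=t,\qquad P(U_n\le u_n,T_n\le t_n)\to P(U\le u,T\le t).\tag{4}$$
Take $\epsilon>0$ such that $t+\epsilon$ is not an atom of $T$. Since $U$ has no atoms,
$$P(U_n\le u_n,T_n\le t+\epsilon)\to P(U\le u,T\le t+\epsilon).$$
For large $n$, we also have $P(t_n<T_n\le t+\epsilon)\le t+\epsilon-t_n$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves the second part of (4). The same argument without $U_n$ proves the first.

Because $D(U_n,V_n)=0$, the pair $(U_n,T_n)$ lies almost surely in
$$\{(u,t):P(T_n\le t)=t,\ \ P(U_n\le u,T_n\le t)=P(U_n\le u)\,t\}.$$
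Each point in the support of $(U,T)$ is a limit of points from these sets. By (4), $D(U,T)=0$. Theorem 2.1.1 shows that $U$ and $T$ are independent.

Finally, apply (4) with $u_n=u$ and $t_n=G_n(s_n)$. The events $\{U_n\le u\}$ and $\{U\le u\}$ differ by a set whose probability tends to zero, so the assertion follows. ∎

### A.4. Proof of Theorem 2.2.2

If $Y$ is independent of $\rho(x,X)$ for each $x\in S_\mu$, the integrand in Definition 2.1.1 vanishes. Conversely, assume that $\mathbf{BCov}_\omega(X,Y)=0$.

*Step 1: removing the atoms of $\mu$.* Let $x$ be an atom of $\mu$, and let $\lambda$ be the conditional law of $Y$ given $X=x$. For $z=(x,y)$ and $z'=(x,y')$,
$$\sigma(R(z,z'))=\mu\{x\}\,(\lambda-\nu)\big(\bar B(y,\zeta(y,y'))\big).$$
For $\lambda\otimes\lambda$-almost every $(y,y')$, this expression vanishes and the ball has positive $\lambda$-mass. For $\lambda$-almost every $y$, such points $y'$ occur arbitrarily close to $y$, or at $y$ itself. By (F1), $\lambda=\nu$.

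If $\mu$ is discrete, we are done. Otherwise, let $a>0$ be the probability that $X$ is not an atom, and let $\theta'$ be the law of $(X,Y)$ given that event. Its first marginal $\mu'$ has no atoms. By the preceding paragraph, its second marginal is $\nu$, and
$$\sigma=a(\theta'-\mu'\otimes\nu).\tag{5}$$
Since $\theta'\ll\theta$, every $(x,y)\in Z_0$ also satisfies $D(\rho(x,X),\zeta(y,Y))=0$ under $\theta'$. In particular, $\theta'$ has zero Ball Covariance.

*Step 2: a dense set of centers.* By (F1) and Remark 2.3.1, $\theta'$ satisfies (L). Apply Lemma A.1 to $\theta'$, with the measure $m$ that makes $S_\mu$ resolving. For a dense set of $x\in S_\mu$, the variable $\rho(x,X)$ has no conditional atoms given $Y$ under $\theta'$.

Fix such an $x$. For $r>0$, define
$$\nu_r=\frac{\theta(\bar B(x,r)\times\cdot\,)}{\mu(\bar B(x,r))},\qquad \Sigma=\{y:(x,y)\in S_\theta\}.$$
Suppose that $(x_n,y_n)\in Z_0$ and $x_n\to x$. Apply Lemma A.2 under $\theta'$, with $U_n=\rho(x_n,X)$ and $V_n=\zeta(y_n,Y)$. By (5), for every $r>0$ and every sequence $s_n$,
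$$\nu_r(\bar B(y_n,s_n))-\nu(\bar B(y_n,s_n))\to0.\tag{6}$$

*Step 3: $\Sigma$ is not empty.* Suppose that it is empty. For each $L$, the compact set $\{x\}\times\bar B(0,L)$ then misses $S_\theta$. Hence $\nu_r(\bar B(0,L))=0$ for all sufficiently small $r$.

Cover $\mathscr Y\setminus\{0\}$ by finitely many Borel cones, say $N$, each meeting the unit sphere in a set of diameter at most $1/2$. One cone $K$ satisfies $\nu_r(K)\ge1/N$ along a sequence $r\downarrow0$. We can therefore choose $(x_n,y_n)\in Z_0$ with $x_n\to x$, $y_n\in K$ and $\|y_n\|\to\infty$.

Choose $L$ with $\nu\{\|w\|\ge L/2\}<1/N$. Then choose $r$ in the above sequence with $\nu_r(\bar B(0,L))=0$. If $w\in K$ and $L\le\|w\|\le\|y_n\|$, the triangle inequality through the point $\|w\|y_n/\|y_n\|$ gives
$$\|y_n-w\|\le\|y_n\|-\|w\|+\tfrac12\|w\|\le\|y_n\|-L/2.$$
Thus the balls $B_n=\bar B(y_n,\|y_n\|-L/2)$ satisfy $\liminf_n\nu_r(B_n)\ge1/N$. They all lie in $\{\|w\|\ge L/2\}$, which contradicts (6).

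*Step 4: $\nu_r=\nu$.* Let $y\in\Sigma$. Since $\theta(Z_0)=1$, there are $(x_n,y_n)\in Z_0$ converging to $(x,y)$. With $s_n=s+\zeta(y,y_n)$, we have
$$\bar B(y,s)\subset\bar B(y_n,s_n)\subset\bar B(y,s+2\zeta(y,y_n)).$$
Hence (6) gives
$$\nu_r(\bar B(y,s))=\nu(\bar B(y,s))\qquad(y\in\Sigma,\ r>0,\ s\ge0).\tag{7}$$

Closed balls in $\mathscr Y$ are compact and $\Sigma$ is not empty, so (7) shows that $\{\nu_r\}$ is tight. Let $\lambda$ be a weak limit along a sequence $r\downarrow0$. Every point outside $\Sigma$ has an open neighborhood that is $\nu_r$-null for small $r$. Therefore $\lambda(\Sigma)=1$.

For $y\in\Sigma$, (7) and the continuous mapping theorem show that $\zeta(y,\cdot)$ has the same law under $\lambda$ and $\nu$. By (F1), $\lambda=\nu$, so $\nu(\Sigma)=1$. Now (7) holds for $\nu$-almost every $y$, and (F1) gives $\nu_r=\nu$ for every $r>0$.

Thus $Y$ is independent of $\rho(x,X)$ for a dense set of $x\in S_\mu$. Independence is preserved under pointwise limits, so it holds for all $x\in S_\mu$. ∎

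### A.5. Proof of Proposition 2.2.1

Let $S$ be closed and convex, with a dense sequence $(x_k)_{k\ge1}$. Take independent exponential variables $\xi_k$ with $\sum_k(1+\|x_k\|)E\xi_k<\infty$. Let $m$ be the law of
$$W=\frac{\sum_k\xi_kx_k}{\sum_k\xi_k}.$$
Then $W\in S$ almost surely. If $\xi_k\to\infty$ with the other variables fixed, then $W\to x_k$. Hence $m$ has support $S$.

Let $M$ be the bisector of distinct $w,w'\in S$. Let $M_k$ be the Borel set of $x\in M$ such that $x+t(x_k-x)$ is strictly closer to $w$ than to $w'$ for all $0<t\le1$. As $\xi_k$ increases, $W$ moves along a segment toward $x_k$. So, given the other variables, at most one value of $\xi_k$ puts $W$ in $M_k$. Therefore $m(M_k)=0$.

It remains to show that the sets $M_k$ cover $M$. Let $x\in M$ and $d=\|x-w\|=\|x-w'\|>0$. Choose a linear functional $f$ of norm one with $f(x-w')=d$. Strict convexity gives $f(x-w)<d$. Choose $k$ with $2\|x_k-w\|<d-f(x-w)$. For $0<t\le1$,
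$$\begin{aligned}
\|x+t(x_k-x)-w\|&\le(1-t)d+t\|x_k-w\|\\
&<d-tf(x-w)-t\|x_k-w\|\\
&\le f\big(x+t(x_k-x)-w'\big)\le\|x+t(x_k-x)-w'\|.
\end{aligned}$$
Thus $x\in M_k$.

For the closure of an open set $O$, construct $m$ with $S=\mathscr X$ and condition it on $O$. ∎

### A.6. Proofs of Corollary 2.2.1 and Theorem 2.2.1

Assume statement 2 of the corollary, and let $\theta$ have zero Ball Covariance. For a Borel set $C\subset\mathscr Y$, put $\varphi(x)=P(Y\in C\mid X=x)-\nu(C)$. By Theorem 2.2.2, $\varphi$ integrates to zero over every closed ball centered in $S_\mu$. Hence $\varphi=0$ almost everywhere, and $X$ and $Y$ are independent.

Conversely, let $\varphi$ violate statement 2, and scale it so that $|\varphi|\le1$. Letting the radius grow gives $\int\varphi\,d\mu=0$. Let $Y$ take two values, with conditional probabilities $\{1\pm\varphi(X)\}/2$. This pair is dependent and has zero Ball Covariance. The corollary follows.

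In cases 1 and 2 of Theorem 2.2.1, $S_\mu$ is resolving by Proposition 2.2.1. In case 3, bisectors are hyperplanes, so we can take $m=\mu$. It remains to check statement 2 of the corollary. Let $\tau=\varphi\mu$ vanish on all closed balls centered in $S_\mu$.

In case 1, apply (F2) to the positive and negative parts of $\tau$ on $S_\mu$, which is a translate of a separable Banach space. In cases 2 and 3, the kernel in (F3) is a function of the distance. Its integral against $\tau$ therefore vanishes at every center in $S_\mu$, so $[\tau,\tau]=0$. In all cases $\tau=0$. ∎

### A.7. Proof of Theorem 2.3.1

Assume that $\mathbf{BCov}_\omega(X,Y)=0$. If $z$ is an atom of $\theta$, the pair $(z,z)$ has positive probability and $R(z,z)=\{z\}$. Hence
$$\theta\{z\}=(\mu\otimes\nu)\{z\}.\tag{8}$$
If $\theta_a=0$, this gives $\theta\le\mu\otimes\nu$, and so equality. Suppose from now on that $\theta_a\ne0$.

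*Step 1: absolute continuity of the distances.* Fix any center $(x,y)$. By (F4), choose $e_1,e_2\in H_\gamma$ close to $(a,0)$ and $(0,b)$, where $a$ and $b$ are unit vectors. On each plane $w+t_1e_1+t_2e_2$, the two squared distances to $x$ and $y$ form a polynomial map of $(t_1,t_2)$. The quadratic part of its Jacobian determinant does not depend on $w$, and is close to $4t_1t_2$. The determinant therefore vanishes only on a Lebesgue null set. By (F4), the pair of distances has a Lebesgue density under $\gamma$, and hence under $\theta_a$.

*Step 2: independence of the distances.* Hyperplanes are $\gamma$-null. So $\theta_a$-almost every $(x,y)$ belongs to $Z_0$, with $x$ on no bisector of two atoms of $\mu$ and $y$ on no bisector of two atoms of $\nu$. Fix such a center. Let $P$ be the law of $(\rho(x,X),\zeta(y,Y))$, and let $Q$ be the product of its marginals.

By Step 1, $P$ is the sum of a discrete measure and a measure with a density $f$. Each atom of $P$ comes from a single atom $(x',y')$ of $\theta$, and its $Q$-mass is $\mu\{x'\}\nu\{y'\}$. By (8), $P$ and $Q$ agree at that atom.

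For the rest of $P$, we adapt the classical argument for joint densities. Let $g$ be the density of the absolutely continuous part of $Q$, and let $E$ be the set where the distribution functions of $P$ and $Q$ agree. Since the center is in $Z_0$, $f=0$ almost everywhere outside $E$.

Let $c$ be a Lebesgue density point of $E$. For all small $t$, some square of side $t$ inside $c+[-2t,2t]^2$ has its four corners in $E$. The measure $P-Q$ vanishes on the corresponding half-open square. Differentiation of measures along these squares gives $f=g$ almost everywhere on $E$. Thus $P\le Q$, and so $P=Q$.

*Step 3: extension to all centers.* We now use analyticity in the center, an idea used in Euclidean spaces by Heller and Heller (2016). Give $\mathscr X\times\mathscr Y$ its Hilbert norm, and put
$$\Phi(z)=\int e^{-\|z-z'\|^2/2}\,\sigma(dz'),\qquad A=\{z:\Phi(z)=0\}.$$
The set $A$ is closed. The kernel factorizes over the two coordinates, so Step 2 gives $\gamma(A)>0$.

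The restriction of $\Phi$ to any line is real analytic. For nonzero $e\in H_\gamma$, each line in direction $e$ therefore lies in $A$ or meets $A$ in a countable set. By (F4), $A$ differs by a null set from $\{z:z+\mathbb Re\subset A\}$, which is invariant under translation by $e$. Hence $\gamma(A+e)=\gamma(A)$, and (F4) gives $\gamma(A)=1$. Since $\gamma$ has full support, $\Phi$ vanishes everywhere. Thus $[\sigma,\sigma]=0$, and $\sigma=0$ by (F3). ∎

### A.8. Proof of Theorem 2.3.2

Assume that $\mathbf{BCov}_\omega(X,Y)=0$. The law $\mu$ has no atoms, and Lemma A.1 applies with $m=\mu$. So, for $\mu$-almost every $x$, the variable $\rho(x,X)$ has no conditional atoms given $Y$. Mixtures of nonatomic laws are nonatomic, so it has none given $\zeta(y,Y)$ either, for any $y$. By (1) and Theorem 2.1.1, $\rho(x,X)$ and $\zeta(y,Y)$ are independent for $\theta$-almost every $(x,y)$.

Condition on $Y\in\bar B(y,s)$ and let $s\downarrow0$. Condition (L) gives
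$$\int e^{-\|x-x'\|^2/2}\,(\mu_y-\mu)(dx')=0\qquad\text{for $\theta$-almost every }(x,y).$$
Integrating against $\theta$ yields $\int[\mu_y,\mu_y-\mu]\,\nu(dy)=0$. We also have $\int[\mu,\mu_y-\mu]\,\nu(dy)=0$, because the laws $\mu_y$ average to $\mu$. Subtracting gives
$$\int[\mu_y-\mu,\mu_y-\mu]\,\nu(dy)=0.$$
By (F3), $\mu_y=\mu$ for almost every $y$. ∎

### A.9. Proof of Theorem 3.1

The statistic $\mathbf{BCov}_n^2$ is a V-statistic with a bounded kernel, and converges almost surely to $\mathbf{BCov}^2(X,Y)$ (Pan et al. 2020). Under our hypotheses, this limit is positive.

We bound the permutation mean, as Banerjee and Ghosh (2022) do for Ball divergence. Fix the data, with $n\ge3$, and fix two indices $i,j$. Let $d\in\{1,2\}$ be the number of distinct indices among them. Condition on their images under a uniform random permutation. The two balls are then fixed; suppose that they contain $k$ and $l$ observations.

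The number of pairs in the product of the balls is $d$ plus a hypergeometric variable with parameters $(n-d,k-d,l-d)$. Its variance is at most $n$, and its mean differs from $kl/n$ by at most an absolute constant. Dividing by $n^2$ and averaging over $i,j$ shows that the permutation mean of $\mathbf{BCov}_n^2$ is at most $C/n$, with $C$ absolute. By Markov's inequality,
$$p_n\le\frac{C}{n\,\mathbf{BCov}_n^2}\to0\qquad\text{almost surely.}\qquad∎$$
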